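# Target Encirclement Using Only the Range Rate or Its Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which encirclement patterns a constant-speed robot can track around a stationary target without measuring its distance to the target. We first let the robot sense only whether it is approaching or receding. For periodic patterns with finitely many apsides (zeros of the commanded range rate) per period, we give a necessary and sufficient condition for asymptotic stabilization by any causal controller. When it holds, a memoryless relay with an arbitrarily small periodic gain is globally stabilizing. If the apsides are nondegenerate, the condition fails exactly when they all lie on one line through the target, as for an ellipse about its focus. We then show that the value of the range rate removes these exceptions. Consider any smooth command that is bounded away from zero, has supremum $R$, and changes uniformly more slowly than the robot moves. A linear range-rate feedback with gain $k$ stabilizes it globally if $0<kR\le1$, whereas this can fail if $kR\ge\sqrt3\,\pi$. All measurements are assumed noise-free.

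## 1 Introduction

In target encirclement, a robot travels around a target while keeping a commanded distance from it. The task is of particular interest where GPS is unavailable, and existing controllers can be grouped by what the robot measures.

If the robot knows its own position, it can localize the target from ranges and then orbit it (Shames et al., 2012). If only the range and its rate are available, a circle can be tracked by sliding mode control (Matveev et al., 2011), geometric guidance (Cao et al., 2013; Cao, 2015) or a PD-like law (Dong et al., 2020). Recent work adds safety constraints and multiple robots (Singh et al., 2026).

If the commanded distance varies with time, a backstepping controller is given by Dong et al. (2019), and enclosing with arbitrary smooth shapes is also studied by Sinha and Cao (2022). All these controllers use the value of the range.

Many sensors do not provide this value. A Doppler receiver returns only the range rate. A signal-strength sensor with an unknown monotone attenuation law provides neither quantity, although it still tells whether the robot is approaching or receding. This raises a question about the title claim of Dong et al. (2019): *can any smooth pattern still be tracked when the range is never measured?*

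For the sign of the range rate, the answer depends on the geometry of the pattern. We determine exactly which periodic patterns with finitely many apsides per period can be stabilized, and we stabilize all of them globally with a relay (Propositions 1 and 2). For example, a noncircular ellipse can be stabilized about its center but not about its focus. For the value of the range rate, the answer is yes for every pattern satisfying (2) below. A constant gain suffices, under a bound that involves only the largest commanded range (Proposition 3). Some such bound is necessary (Proposition 4).

Section 2 states the problem and Section 3 presents the two controllers. Sections 4 and 5 treat the sign and the value of the range rate, respectively. Section 6 works out examples, and Section 7 concludes.

## 2 Problem Formulation

Identify the plane with $\mathbb C$, write $\langle z,w\rangle=\operatorname{Re}(\bar zw)$, and place the origin at the target. The robot obeys

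$$\dot p=ve^{i\theta},\qquad \dot\theta=u,\tag{1}$$

where the speed $v>0$ is a known constant. Neither $p$ nor $\theta$ is measured. The range $d=|p|$ vanishes only at isolated times, and $\dot d$ exists at all other times.

A *pattern* is a $C^2$ command $r(t)$, $t\ge0$, such that

$$r_m:=\inf r>0,\qquad R:=\sup r<\infty,\qquad \sup|\dot r|<v.\tag{2}$$

As in Dong et al. (2019), the objective is $d-r\to0$ and $\dot d-\dot r\to0$.

The counterclockwise motion that realizes the pattern is

$$\gamma=re^{i\psi},\qquad \dot\psi=\omega:=\frac{\sqrt{v^2-\dot r^2}}{r},\qquad\psi(0)=0 .$$

By (2), $\omega$ lies between two positive constants. Writing $\dot\gamma=ve^{i\theta_r}$, the nominal turn rate is $u_r:=\dot\theta_r=\omega-\ddot r/(r\omega)$.

Define the error

$$q:=\gamma-pe^{-i(\theta-\theta_r)} .$$

This is where the target lies after the plane is moved rigidly so that the robot has position $\gamma$ and heading $\theta_r$. With $\delta:=u-u_r$, differentiation gives

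$$\dot q=i\delta(\gamma-q),\qquad d=|\gamma-q|,\qquad d\,\dot d=m(t,q):=r\dot r-\langle q,\dot\gamma\rangle.\tag{3}$$

Thus $|d-r|\le|q|$ and $|\dot d-\dot r|\le2v|q|/r_m$. We say that a controller *stabilizes* the pattern if $q\equiv0$ is an asymptotically stable solution. The clockwise motion is treated by reflection.

A *sign-based controller* is any causal map to $u$ from a measurable signal

$$\sigma(t)\in\operatorname{Sgn}\dot d(t),$$

where signals that agree almost everywhere are identified. It may use a clock, the pattern and unlimited memory. Here $\operatorname{Sgn}x=\{\operatorname{sgn}x\}$ for $x\neq0$ and $\operatorname{Sgn}0=[-1,1]$.

## 3 Controller Design

### 3.1 Range-free controllers for encircling

If only the sign of $\dot d$ is measured, we use the relay

$$u=u_r+k(t)\,(\sigma-\operatorname{sgn}\dot r),\tag{4}$$

where $k(t)\ge0$ is periodic and piecewise constant. The closed loop is a differential inclusion with convex values and linear growth, so solutions exist for all time (Filippov, 1988). Our results hold for every solution, including sliding ones.

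If $\dot d$ itself is measured, we use a constant gain $k>0$ and

$$u=u_r+k(\dot d-\dot r).\tag{5}$$

The correction $|u-u_r|$ is at most $2k(t)$ under (4) and at most $2kv$ under (5).

### 3.2 Interpreting (4) as a triangulation

Write $q=(a+ib)e^{i\psi}$ and $V=|q|^2/2$. It follows from (3) that

$$\dot V=\delta\langle q,i\gamma\rangle=\delta rb,\qquad m=(r-a)\dot r-r\omega b.\tag{6}$$

A time $t_*$ with $\dot r(t_*)=0$ is called an *apsis*, and $\mathbb R\gamma(t_*)$ is its *apsidal line*. The apsis is *nondegenerate* if $\ddot r(t_*)\ne0$.

At an apsis we have $m=-vb$. The sensor then tells on which side of the apsidal line $q$ lies, and the relay moves $q$ toward that line. Two different lines determine a point, as in the alternating projections of Kaczmarz (1937).

What the sensor cannot detect is described by the convex set

$$\mathcal K:=\{q\in\mathbb C:\ \dot r(t)\,m(t,q)\ge0\ \text{for all }t\ge0\}.$$

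It consists of the target positions for which the range along $\gamma$ never changes in the direction opposite to the command. Clearly $0\in\mathcal K$.

### 3.3 Comparison with the literature

For time-varying commands, the result of Dong et al. (2019) uses both $d$ and $\dot d$. It also assumes that the robot initially moves counterclockwise about the target, which the initial range and range rate cannot confirm. Our results need neither the range nor a condition on the initial state.

For constant $r$, (5) is the controller of Dong et al. (2020) without its proportional term. That paper also reviews an earlier biased range-rate law, and we claim no novelty for the circle. Gencel et al. (2018) use Doppler measurements and the robot's own bearing to approach an emitter.

Integrating (5) makes the heading a known function of time plus a multiple of the range. This is the form of the bounded extremum seeking of Scheinker and Krstić (2014). That method, like recent source seeking designs (Wang, 2026), is analyzed by averaging and gives practical stability. Section 5 instead constructs an exact global Lyapunov function.

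To our knowledge, neither the classification in Section 4 nor global tracking of time-varying commands from $\dot d$ alone has appeared before.

## 4 Target Encirclement with the Sign of the Range Rate

### 4.1 Stability and convergence

**Proposition 1.** *Let the pattern be periodic, with finitely many apsides per period. It can be stabilized by a sign-based controller if and only if $\mathcal K=\{0\}$. More precisely:*

*(a) If $\mathcal K\ne\{0\}$, every sign-based controller that admits the solution $q\equiv0$ also admits solutions arbitrarily close to it for which $d-r\not\to0$.*

*(b) If $\mathcal K=\{0\}$, then for every $\bar k>0$ there is a periodic piecewise constant gain $0<k(t)\le\bar k$ for which $q=0$ is globally asymptotically stable under (4).*

Part (a) covers every controller that keeps a correctly initialized robot on the pattern. It makes no claim about strategies that deliberately leave the pattern to explore.

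**Proposition 2.** *Let the pattern be periodic, with all apsides nondegenerate.*

*(a) It can be stabilized by a sign-based controller if and only if it has at least two different apsidal lines.*

*(b) Let $t_1,t_2\in(0,S)$ be apsides with different lines, where $S$ is a multiple of the period, and fix $\bar k>0$. Let $k(t)=\bar k$ within distance $\tau$ of $t_1$ or $t_2$ modulo $S$, and $k(t)=0$ otherwise. For every sufficiently small $\tau>0$, $q=0$ is globally asymptotically stable under (4), and exponentially stable on the disc $|q|\le r_m/2$.*

In (b), the sensor is read only during two short windows in each interval of length $S$.

### 4.2 Proof of Proposition 1

Put $\rho:=r_m/2$. We show that $|q|$ cannot increase in the disc $|q|\le\rho$ (Lemma 1), that a suitable gain brings every solution to this disc (Lemmas 2 and 3), and that solutions in the disc converge (Lemma 4).

The period $S$ of the gain will be a multiple of that of $r$. Since $\gamma(t+S)=e^{i\psi(S)}\gamma(t)$, each function

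$$q_j(t):=e^{-ij\psi(S)}q(t+jS),\qquad j=1,2,\dots,\tag{7}$$

solves the same closed loop as $q$. An estimate on $[0,S]$ therefore applies to every interval $[jS,(j+1)S]$.

**Lemma 1.** *Under (4), almost everywhere,*

$$\omega\dot V=-|\delta|\big((r-a)|\dot r|+|m|\big).$$

*Hence the disc $|q|\le\rho$ is forward invariant, and on it $\dot V\le-c_0|\delta||\dot r|$ with $c_0=\rho/\sup\omega$.*

*Proof.* Since $|\sigma|\le1$, we have $\delta\dot r=-|\delta||\dot r|$. Since $\sigma=\operatorname{sgn}m$ whenever $m\ne0$, we have $\delta m=|\delta||m|$. The identity now follows from (6). Its right side is nonpositive for $|q|\le r_m$, and $r-a\ge\rho$ for $|q|\le\rho$. ∎

Below, the constants in $O(\cdot)$ do not depend on $\tau$, the initial state or the chosen solution.

**Lemma 2.** *Suppose that $\dot r$ changes sign at $t_*\in(0,S)$, and let $n=e^{i\psi(t_*)}$. Suppose that $k=\bar k$ on $I=[t_*-\tau,t_*+\tau]$ and $\int_0^Sk\,\mathrm dt=O(\tau)$. If $q_0:=q(0)$ satisfies $|q_0|\ge\rho$, then, as $\tau\to0$,*

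$$q(t)=q_0+O(\tau)|q_0|\quad\text{on }[0,S],\tag{8}$$

$$\int_I\dot V\,\mathrm dt=-2\bar k\tau\,r(t_*)\,|\langle q_0,in\rangle|+O(\tau^2)|q_0|.\tag{9}$$

*Proof.* By (3), $|\dot q|\le2k(R+|q|)$. Gronwall's inequality and $|q_0|\ge\rho$ give (8).

Let $b_0=\langle q_0,in\rangle$. On $I$ we have $\gamma=r(t_*)n+O(\tau)$, $\dot\gamma=ivn+O(\tau)$ and $\dot r=O(\tau)$. Thus

$$m=-vb_0+O(\tau)|q_0|,\qquad\langle q,i\gamma\rangle=r(t_*)b_0+O(\tau)|q_0|.$$

Since $\sigma m=|m|$, the first relation gives $\sigma b_0=-|b_0|+O(\tau)|q_0|$. Moreover, $\int_I\operatorname{sgn}\dot r\,\mathrm dt=0$ for small $\tau$. Integrating $\dot V=\bar k(\sigma-\operatorname{sgn}\dot r)\langle q,i\gamma\rangle$ proves (9). ∎

**Lemma 3.** *If $\mathcal K=\{0\}$, there is a periodic piecewise constant gain $0<k(t)\le\bar k$ under which every solution enters the disc $|q|\le\rho$.*

*Proof.* Let $t_*>0$ maximize $r$, and put $n=e^{i\psi(t_*)}$. The apsides are isolated, so $\dot r$ changes sign at $t_*$. By (9), a window at $t_*$ reduces $V$ unless $q_0$ is nearly parallel to $\pm n$. We add one window for each of these two directions.

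Since $\pm\rho n/2\notin\mathcal K$, there are times $t_\pm$ with $\dot r(t_\pm)\,m(t_\pm,\pm\rho n/2)<0$. Define

$$s_\pm=\operatorname{sgn}\dot r(t_\pm),\qquad c_\pm=r(t_\pm)|\dot r(t_\pm)|>0,$$

$$\ell_\pm(q)=s_\pm\langle q,\dot\gamma(t_\pm)\rangle,\qquad h_\pm(q)=s_\pm\langle q,i\gamma(t_\pm)\rangle .$$

Then $s_\pm m(t_\pm,q)=c_\pm-\ell_\pm(q)$, so $\ell_\pm(\pm n)>2c_\pm/\rho$. In particular, $t_+$, $t_-$ and $t_*$ are distinct. The second identity in (6), evaluated at $q=\pm\rho n/2$, gives $h_\pm(\pm n)>0$.

By continuity, there are $\kappa\in(0,1)$ and $c>0$ such that every unit vector $e$ with $|\langle e,in\rangle|\le\kappa$ and $\pm\langle e,n\rangle>0$ satisfies

$$\ell_\pm(e)\ge2c_\pm/\rho,\qquad\ell_\mp(e)\le-2c_\mp/\rho,\qquad h_\pm(e)\ge c.\tag{10}$$

Choose a multiple $S$ of the period that exceeds $t_*$ and $t_\pm$. Set $k=\bar k$ on $I=[t_*-\tau,t_*+\tau]$ and on $I_\pm=[t_\pm,t_\pm+\kappa\tau/4]$. Set $k=\bar k(\tau/S)^2$ on the rest of $[0,S]$, and extend periodically.

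Let $|q_0|\ge\rho$. The times outside the three windows change $V$ by $O(\tau^2)|q_0|$. There are two cases.

*Case 1: $|\langle q_0,in\rangle|\ge\kappa|q_0|$.* Up to $O(\tau^2)|q_0|$, the window $I$ changes $V$ by at most $-2\bar k\kappa R\tau|q_0|$. Since $|\dot V|\le2\bar kR|q|$, the windows $I_\pm$ together add at most $\bar k\kappa R\tau|q_0|$, up to the same error.

*Case 2: $|\langle q_0,in\rangle|<\kappa|q_0|$.* Assume $\langle q_0,n\rangle>0$, the other sign being symmetric. By (10),

$$s_+m(t_+,q_0)\le-c_+|q_0|/\rho,\qquad s_-m(t_-,q_0)\ge2c_-|q_0|/\rho .$$

By (8), these signs persist on $I_+$ and $I_-$ for small $\tau$, uniformly in $q_0$. Hence $\delta=-2\bar ks_+$ on $I_+$ and $\delta=0$ on $I_-$. Up to $O(\tau^2)|q_0|$, the window $I_+$ changes $V$ by at most $-\bar kc\kappa\tau|q_0|/2$, and the contribution of $I$ is nonpositive.

Thus, for a fixed small $\tau$, there is $c_1>0$ such that $V(S)\le V(0)-c_1|q_0|$ whenever $|q_0|\ge\rho$. In view of (7), $|q(jS)|\ge\rho$ cannot hold for all $j$. ∎

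**Lemma 4.** *If $\mathcal K=\{0\}$ and the gain is that of Lemma 3, every solution in the disc $|q|\le\rho$ tends to zero.*

*Proof.* By Lemma 1, $|q|$ has a limit and $\int^\infty|\delta||\dot r|\,\mathrm dt<\infty$. The signal $\delta$ is bounded, and the measure of $\{|\dot r|<\varepsilon\}$ within one period tends to zero with $\varepsilon$. It follows that

$$\int_{jS}^{jS+J}|\delta|\,\mathrm dt\to0\quad\text{as }j\to\infty,\ \text{for every }J>0.\tag{11}$$

Take a subsequence of (7) with $q_j(0)\to q_*$. By (3) and (11), $q_j(t)\to q_*$ uniformly on bounded intervals.

If $q_*\ne0$, then $q_*\notin\mathcal K$, so $\dot r(t)m(t,q_*)<0$ on some nontrivial compact interval. On that interval $|\delta(t+jS)|=2k(t)$ for all large $j$ in the subsequence. As $k$ has a positive lower bound, this contradicts (11). Hence $q_*=0$ and $|q|\to0$. ∎

*Proof of Proposition 1.* Lemma 1 gives stability, and Lemmas 3 and 4 give global attraction. This proves (b).

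For (a), suppose that $q\equiv0$ is a solution. By (3), the controller answers the signal $\operatorname{sgn}\dot r$ with $u=u_r$. Take $q_*\in\mathcal K\setminus\{0\}$ and $\lambda\in(0,1)$. Away from the apsides,

$$m(t,\lambda q_*)=(1-\lambda)r\dot r+\lambda m(t,q_*)$$

is nonzero and has the sign of $\dot r$. The constant $q\equiv\lambda q_*$ thus produces the same sensor signal and the same input, so it is also a solution. Since $\psi\to\infty$, $\gamma$ points opposite to $q_*$ at arbitrarily late times. At those times $d-r=\lambda|q_*|$. ∎

### 4.3 Proof of Proposition 2

(a) Nondegeneracy implies that there are finitely many apsides per period and that $\dot r$ changes sign at each. If $q\in\mathcal K$, then $m(t_*,q)=0$ at every such sign change, so $q$ lies on the corresponding apsidal line. Two different lines therefore give $\mathcal K=\{0\}$.

Conversely, let all apsidal lines equal $\mathbb Rn$, with $|n|=1$. Then $\psi$ advances by a multiple of $\pi$ in each period, so $|\langle n,\dot\gamma\rangle|$ is periodic. This function is Lipschitz and vanishes at every apsis, while the zeros of $r\dot r$ are simple. Hence $|\langle n,\dot\gamma\rangle|\le Cr|\dot r|$ for some $C>0$, and $n/C\in\mathcal K$. Now apply Proposition 1.

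(b) Put $b_j=\langle q_0,ie^{i\psi(t_j)}\rangle$ for $j=1,2$. Since the two lines differ, $\max_j|b_j|\ge\kappa|q_0|$ for some $\kappa>0$. Summing (9) over the two windows gives $V(S)\le V(0)-c_1|q_0|$ for $|q_0|\ge\rho$ and small $\tau$. Every solution therefore enters the disc.

Now let $0<|q_0|\le\rho$ and $D:=\int_0^S|\delta|\,\mathrm dt$. For small $\tau$, we have $|\dot r|\ge c_2|t-t_j|$ on the $j$th window, with $c_2>0$. The times within $D/(16\bar k)$ of $t_1$ or $t_2$ contribute at most $D/2$ to $D$. Lemma 1 then yields

$$V(0)-V(S)\ge\frac{c_0c_2}{32\bar k}D^2.\tag{12}$$

It remains to bound $D$ from below. Choose $j$ with $|b_j|\ge\kappa|q_0|$. By (3), $|q(t)-q_0|\le2RD$, and so, for a constant $C$,

$$|m(t,q(t))+vb_j|\le C|t-t_j|+2vRD .$$

Either $D\ge|b_j|/(6R)$, or $m$ keeps one strict sign for $|t-t_j|\le\tau':=\min\{\tau,v|b_j|/(3C)\}$. In the latter case $|\delta|=2\bar k$ on one side of $t_j$, because $\dot r$ changes sign there. This gives $D\ge2\bar k\tau'$.

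Since $|b_j|\le\rho$, both cases give $D\ge c_3|q_0|$ with $c_3>0$ independent of the solution. By (12), $V(S)\le(1-c_4)V(0)$ for some $c_4>0$. Together with Lemma 1 and (7), this proves exponential stability on the disc. ∎

## 5 Target Encirclement with the Range Rate

### 5.1 Stability and convergence

In this section the pattern need not be periodic, and its apsides are arbitrary.

**Proposition 3.** *Let $r$ satisfy (2) and let $0<kR\le1$. Under (5), $q=0$ is globally asymptotically stable and locally exponentially stable. Moreover, $p(t)-e^{i\vartheta}\gamma(t)\to0$, where*

$$\vartheta=\theta(0)-\theta_r(0)-k\big(d(0)-r(0)\big).$$

Thus the initial state determines explicitly the orientation in which the pattern is finally traced.

**Proposition 4.** *If $kR\ge\sqrt3\,\pi$, there are a smooth periodic pattern satisfying (2) with maximum $R$, and an initial state, for which $d-r\not\to0$ under (5).*

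### 5.2 Proof of Proposition 3

Rescale lengths so that $k=1$. By (5), $\theta-\theta_r-(d-r)$ is constant and equal to $\vartheta$. Hence $P:=e^{-i\vartheta}p$ satisfies

$$\dot P=(\dot r+ir\omega)\,e^{i(\psi+|P|-r)}.\tag{13}$$

This system has a radial input $\dot r$ of either sign and a positive angular input $\omega$. We construct a function that is unaffected by the first input and decreased by the second.

For given $(P,r,\psi)$, let $\Pi(s)$, $0\le s\le r$, solve

$$\Pi'=e^{i\Theta},\qquad\Theta:=\psi+|\Pi|-s,\qquad\Pi(r)=P,\tag{14}$$

and define $L:=|\Pi(0)|$. This is the range the robot would have if the reference point were moved straight to the target.

The right side of (14) is 1-Lipschitz in $\Pi$, and $se^{i\psi}$ solves the same differential equation. Also, $q=\gamma-Pe^{-i(d-r)}$ and $|d-r|\le\min\{|q|,|P-\gamma|\}$. For $R\le1$, these facts give

$$e^{-1}L\le|P-\gamma|\le eL,\qquad\tfrac12|q|\le|P-\gamma|\le2|q|.\tag{15}$$

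Put $\chi:=\Theta-\arg\Pi$ and $\chi_0:=\chi(0)$. Wherever $\Pi\ne0$,

$$|\Pi|'=\cos\chi,\qquad\chi'=\cos\chi-1-\frac{\sin\chi}{|\Pi|}.\tag{16}$$

**Lemma 5.** *If $L>0$, then $\dot L=\omega F$ along (13), where*

$$F=r\beta(r)-\int_0^r\beta\,\mathrm ds=\int_0^rs\beta'\,\mathrm ds\tag{17}$$

*and*

$$\alpha'=-\beta,\qquad\beta'=(1-\cos\chi)\alpha+\beta\sin\chi,\qquad(\alpha,\beta)(0)=(\cos\chi_0,-\sin\chi_0).\tag{18}$$

*Moreover, $\dot\chi_0=\omega H$. Both $F$ and $H$ are continuous functions of $(r,L,\chi_0\bmod2\pi)$, and $(F,H)=(0,1)$ when $\chi_0=0$.*

*Proof.* The vector field in (14) is Lipschitz, and it is smooth off $\Pi=0$. A solution meets that point at only finitely many values of $s$. Difference quotients with respect to the data thus satisfy linear equations whose coefficients are bounded and converge almost everywhere. Consequently, $\Pi(0)$ is a $C^1$ function of $(P,r,\psi)$, and the usual variational equation holds.

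The input $\dot r$ moves $(r,P)$ along a solution of (14), so it does not change $\Pi(0)$. Write the variation of $\Pi(s)$ per unit increase of $\psi$ in (13) as $(A+iB)e^{i\Theta}$. The corresponding variation of $|\Pi|$ is $A\cos\chi-B\sin\chi$. Since $\Theta'=\cos\chi-1$, we obtain

$$A'=(\cos\chi-1)B,\qquad B'=1+A-B\sin\chi,\qquad(A,B)(r)=(0,r).$$

Thus $\dot L=\omega F$ with $F=(\alpha A+\beta B)(0)$. By (18), $(\alpha A+\beta B)'=\beta$, and integration gives (17).

Differentiating $\chi_0=\psi+L-\arg\Pi(0)$ gives

$$H=1+F-\frac{A(0)\sin\chi_0+B(0)\cos\chi_0}{L}.$$

By rotational symmetry, $F$ and $H$ depend only on $(r,L,\chi_0)$. If $\chi_0=0$, then $\chi\equiv0$ and $(A,B)=(0,s)$, so $(F,H)=(0,1)$. ∎

**Lemma 6.** *If $0<r\le1$, $L>0$ and $\chi_0\in(0,2\pi)$, then $F<0$.*

*Proof.* Use the Prüfer substitution $(\alpha,\beta)=M(\cos\mu,-\sin\mu)$, with $M>0$ and $\mu(0)=\chi_0$. Put $w=\cos(\chi-\mu)$. Then (18) gives

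$$\beta'=M(\cos\mu-w),\qquad\mu'=w\cos\mu-1\le0.\tag{19}$$

We use two properties of (16). First, $\Pi$ can reach the origin only with $\cos\chi\to-1$. Second, $\chi$ cannot reach $0$ or $2\pi$ before that happens, by uniqueness of solutions.

*Case 1: $\chi_0\in(0,\pi]$.* By (16), $\chi$ decreases strictly. Hence $\Pi$ avoids the origin and $\chi\in(0,\pi)$ for $s>0$. For $\nu:=\mu-\chi/2$, (16) and (19) yield

$$\nu'=-\sin^2\nu+\frac{\sin\chi}{2|\Pi|},\qquad\beta'=-2M\sin\frac\chi2\,\sin\nu .$$

We have $\nu(0)>0$, and $\nu'>0$ at any zero of $\nu$. Therefore $0<\nu<\mu\le\pi$. It follows that $\beta'<0$, and $F<0$ by (17).

*Case 2: $\chi_0\in(\pi,2\pi)$.* Let $s_1$ be the first point at which $\mu=\pi$, or $s_1=r$ if there is none. For $\lambda:=\chi-\mu$,

$$\lambda'=-\sin\mu\,\sin\lambda-\frac{\sin\chi}{|\Pi|},\qquad\lambda(0)=0.$$

On $[0,s_1)$ we have $\lambda'>0$ whenever $\lambda=0$. Hence $\pi<\mu<\chi<2\pi$ on $(0,s_1)$, and this inequality also prevents $\Pi$ from reaching the origin there. Since $0<\lambda<2\pi-\mu<\pi$, we get $w>\cos\mu$ and $\beta'<0$. This proves the claim if $s_1=r$.

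Suppose that $s_1<r$. Then $\beta>0$ on $[0,s_1)$, and $(\alpha,\beta)(s_1)=(-M_1,0)$ with $M_1>0$. On $[s_1,r]$ we use only $|w|\le1$, so passages through the origin need no separate treatment. Let $\zeta=(1+w)/2\in[0,1]$, and define

$$X'=-(1-\zeta)Y,\qquad Y'=\zeta X,\qquad(X,Y)(s_1)=(1,0).$$

Then

$$\alpha=M_1(Y^2-X^2),\qquad\beta=-2M_1XY .$$

Indeed, both sides solve the Lipschitz system $\alpha'=-\beta$, $\beta'=\alpha-w(s)\sqrt{\alpha^2+\beta^2}$ with the same initial value.

Let $l=r-s_1\le1$. As long as $X>0$, the function $Y$ is nondecreasing, $X\le1$ and $Y\le s-s_1$. This gives $X\ge1-l^2/2\ge1/2$, so these properties hold on all of $[s_1,r]$. In particular, $Y(r)\le\int_{s_1}^r\zeta\,\mathrm ds$, and

$$1-X(r)=\int_{s_1}^r(1-\zeta)Y\,\mathrm ds\le Y(r)\big(l-Y(r)\big).$$

At $s=r$ we therefore have $X+lY\ge1+Y^2$. Consequently,

$$X^2-Y^2+2lXY=(X+lY)^2-(1+l^2)Y^2\ge(1+Y^2)^2-2Y^2\ge1 .$$

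Finally, $\beta(r)\le0$, $\int_0^{s_1}\beta\,\mathrm ds>0$ and $\alpha'=-\beta$. Thus (17) gives

$$F<l\beta(r)+\alpha(r)-\alpha(s_1)=-M_1\big(X^2-Y^2+2lXY-1\big)\le0 .\qquad∎$$

*Proof of Proposition 3.* By Lemmas 5 and 6, $L$ is nonincreasing. Stability follows from (15).

Suppose that $L$ has a positive limit. Then $(r,L,\chi_0\bmod2\pi)$ stays in a compact set on which $F$ and $H$ are continuous, and on which $H=1$ wherever $F=0$. Hence $H\ge\frac12-C|F|$ on this set for some $C$. Since $\int|F|\,\mathrm d\psi\le L(0)$ and $\psi\to\infty$, a continuous lift of $\chi_0$ tends to infinity.

It therefore crosses $[\pi/2,\pi]$ modulo $2\pi$ infinitely often. During these crossings $H$ is bounded and $F$ is below a negative constant, so each crossing reduces $L$ by at least a fixed amount. This is impossible. Hence $L\to0$, and (15) gives $q\to0$ and $P-\gamma\to0$.

For the local rate, (3) and (6) give

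$$\dot a=(\omega+\delta)b,\qquad\dot b=-(\omega+\delta)a+\delta r,\qquad\delta=-\omega b+O(|q|^2),$$

uniformly in $t$. With $\psi$ as the independent variable, the linearization is $a'=b$, $b'=-a-rb$. Along it, $a^2+b^2+\varepsilon ab$ has derivative

$$-2rb^2+\varepsilon(b^2-a^2-rab).$$

For small $\varepsilon>0$ this is negative definite, uniformly in $r\in[r_m,R]$. As $\inf\omega>0$, local exponential stability follows. ∎

### 5.3 Proof of Proposition 4

Again let $k=1$. Put $z=(d,\chi)$, where now $\chi=\psi+d-r-\arg P$. Then (13) reads $\dot z=f(z)\dot r+g_r(z)\omega$, with

$$f=\begin{bmatrix}\cos\chi\\ \cos\chi-1-d^{-1}\sin\chi\end{bmatrix},\qquad g_r=\begin{bmatrix}-r\sin\chi\\ 1-r\sin\chi-rd^{-1}\cos\chi\end{bmatrix}.$$

The point $z_*=(1,-\pi/2)$ is an equilibrium of $f$. Let $\varphi_s$ be the flow of $f$. Near $z_*$, the variable $y=\varphi_{-r}(z)$ satisfies $\dot y=\omega\,G_r(y)$ for a smooth $G$, and

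$$G_r(z_*)=e^{-rN}\begin{bmatrix}r\\1+r\end{bmatrix},\qquad N=Df(z_*)=\begin{bmatrix}0&1\\-1&1\end{bmatrix}.$$

With $\varpi=\sqrt3/2$, this equals

$$e^{-r/2}\left(\cos(\varpi r)\begin{bmatrix}r\\1+r\end{bmatrix}-\frac{\sin(\varpi r)}{2\varpi}\begin{bmatrix}2+r\\1-r\end{bmatrix}\right).$$

At $r=0$, $2\pi/\sqrt3$ and $\sqrt3\,\pi$, its components have signs $(0,+)$, $(-,-)$ and $(+,-)$, respectively. The origin is interior to the triangle with these three vertices. This remains true when $r=0$ is replaced by a small $r_0>0$.

Choose a smooth 1-periodic function $\varrho(x)$ with range $[r_0,R]$, and put $\Gamma(x)=G_{\varrho(x)}(z_*)$. By the preceding paragraph,

$$\Lambda(\xi)=\int_0^1e^{\xi\cdot\Gamma(x)}\,\mathrm dx,\qquad\xi\in\mathbb R^2,$$

is coercive and has a positive definite Hessian. It thus has a nondegenerate critical point.

Now set $\mathrm d\psi/\mathrm dx=\varepsilon e^{\xi\cdot\Gamma(x)}$ and solve

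$$\frac{\mathrm dy}{\mathrm dx}=\varepsilon e^{\xi\cdot\Gamma(x)}G_{\varrho(x)}(y),\qquad y(0)=z_* .$$

The function $(y(1)-z_*)/\varepsilon$ extends smoothly to $\varepsilon=0$, where it equals $\nabla\Lambda(\xi)$. By the implicit function theorem, for every small $\varepsilon>0$ there is a $\xi$ near the critical point with $y(1)=z_*$. The resulting solution is periodic and has $d=1+O(\varepsilon)$ throughout.

Finally, define time by $v\,\mathrm dt=(\varrho_x^2+\varrho^2\psi_x^2)^{1/2}\mathrm dx$. Since $\psi_x>0$, the command $r(t)=\varrho(x(t))$ is smooth and periodic, satisfies (2), and has $\omega=\dot\psi$. It reaches $R>5$ in every period while $d$ stays near $1$. ∎

## 6 Examples

The following examples are analytical.

### 6.1 Sinusoidal commands

Let $r=r_c+r_1\sin\Omega t$, with $0<r_1<r_c$ and $0<r_1\Omega<v$. The apsides are nondegenerate, and consecutive ones are separated by the polar angle

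$$\Delta=\frac1\Omega\int_{-\pi/2}^{\pi/2}\frac{\sqrt{v^2-r_1^2\Omega^2\cos^2s}}{r_c+r_1\sin s}\,\mathrm ds .$$

By Proposition 2, the sign of the range rate suffices if and only if $\Delta/\pi$ is not an integer. The angle $\Delta$ is strictly decreasing in $\Omega$ and tends to infinity as $\Omega\to0$. The exceptional frequencies therefore form a sequence tending to zero.

Bounding the numerator gives

$$\sqrt{v^2-r_1^2\Omega^2}\le\frac{\Delta}{\pi}\,\Omega\sqrt{r_c^2-r_1^2}\le v .$$

The table applies these bounds to the three time-varying commands simulated by Dong et al. (2019), with $v=0.5$.

| Command $r(t)$ | Interval containing $\Delta/\pi$ |
|---|---|
| $20+1.8\sin0.2t$ | $[0.08,\,0.13]$ |
| $10+1.8\sin0.2t$ | $[0.17,\,0.26]$ |
| $2+0.8\sin0.04t$ | $[6.80,\,6.82]$ |

All three can thus be tracked from every initial state, with zero steady-state error, using only the sign of $\dot d$.

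### 6.2 Elliptical patterns

Consider the ellipse $(a_1\cos s,a_2\sin s)$ with $a_1>a_2$, traversed at speed $v$, and a target $(x,y)$ inside it. Put $c^2=a_1^2-a_2^2$. Then $\dot r$ has the sign of

$$a_1x\sin s-a_2y\cos s-c^2\sin s\cos s .$$

If $y=0$ and $x\ge c^2/a_1$, this sign is that of $\sin s$, whatever the value of $x$. Hence $\mathcal K\ne\{0\}$. The same argument applies if $y=0$ and $x\le-c^2/a_1$, or if $x=0$ and $|y|\ge c^2/a_2$.

At every other point of an axis, $\dot r$ changes sign both on and off that axis. If the target lies on neither axis, its nearest and farthest points on the ellipse give different apsidal lines, because the axes are the only double normals. In both situations $\mathcal K=\{0\}$.

By Proposition 1, the sign sensor therefore fails exactly when the target lies on an axis, on or outside the evolute of the ellipse. The foci $(\pm c,0)$ are such points, and the center is not. By Proposition 3, the value of the range rate suffices for every interior target.

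## 7 Conclusions

We have determined which periodic patterns with finitely many apsides per period can be stabilized by a robot that senses only whether it is approaching the target. In the nondegenerate case, two different apsidal lines are necessary and sufficient. With the value of the range rate, a linear feedback globally stabilizes every pattern satisfying (2) when $kR\le1$.

The best constant in this bound lies between $1$ and $\sqrt3\,\pi$, and we have not determined it. Measurement noise, moving targets and explicit window widths for the relay also remain open.
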